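# Policy Evaluation in POMDPs with Linear Function Approximation and Finite Memory: Sharp Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value learned by TD(0) with linear function approximation when the state of a partially observed Markov decision process (POMDP) is replaced by a window of $N$ recent steps. The known error bound multiplies a filter stability term by $(1-\beta)^{-2}$, where $\beta$ is the discount factor, and so becomes vacuous for long horizons. We first show that if the filter contracts by a factor $\delta$ over every window, then the error due to finite memory is at most of order $(1-\beta)^{-1}\sqrt{\delta(1+D)}\log(2N)$. Here $D$ is the relative entropy of the initial window with respect to its stationary law. No mixing time enters. We then allow windows on which the filter does not contract, and obtain a bound that contains the known one. Finally, we prove lower bounds that determine the worst-case memory error as a function of $\beta$, $\delta$ and $D$, up to a factor of order $\log(2N)$.

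## I. Introduction

A common way to learn in a partially observed system is to treat a window of recent data as the state and to fit the value function with a set of basis functions. Temporal difference (TD) learning then bootstraps through a model that is slightly wrong at every step. We ask how these errors add up over the horizon $\tau:=(1-\beta)^{-1}$.

For fully observed problems, Tsitsiklis and Van Roy [3], [4] show that the TD limit is within a factor $(1-\beta^2)^{-1/2}$ of the best approximation in the stationary $L_2$ norm. Instance-optimal factors are given in [5]. For state aggregation, the classical factor in the uniform norm is of order $\tau$ [6], and Van Roy [7] shows that stationary weights improve the dependence of the average performance loss on the horizon.

For POMDPs, Kara and Yüksel [8], [9] bound the effect of a finite window through filter stability. Pathwise forms of this condition are used in [8], [10], [11]. Cayci, He and Srikant [12] study multi-step TD, which reduces the bias by bootstrapping less often. The closest work is that of Kara [1], extended to general non-Markov data in [2]. It shows that the one-step iteration converges to a parameter $\theta^*$, and [1, Theorem 2] gives the bound

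$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\le \frac{\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t+\lambda\Big(1+\frac{2-\beta}{1-\beta}\sqrt{\frac d{\sigma_{\min}}}\Big). \tag{1}
$$

Here $L_t$ is an expected filter error and $\lambda$ is the approximation error of the basis. If the filter error is at most $\delta$, the first term is of order $\delta\tau^2$, which exceeds the range of the value function once $\tau>1/\delta$. One factor $\tau$ can be exchanged for a mixing time, but filter stability does not control the mixing time. The $L_2$ theory gives $\delta\tau^{3/2}$ under the stationary law. Transferring that bound to another initial law by Cauchy–Schwarz costs at least $e^{D/2}$.

In this paper, we improve (1) without changing the algorithm. Suppose the filter contracts by $\delta$ over every window and the initial relative entropy is at most $D$, with $D\ge3$. We show that the worst-case memory error, for costs bounded by one, is of order

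$$
\tau\,\min\Big\{1,\ \delta\tau,\ \delta\sqrt{\tau D},\ \sqrt{\delta D}\Big\},
$$

up to a factor $\log(2N)$ in the last entry (Theorems 1 and 3). Thus the relative error stops growing with the horizon, however slowly the system mixes. Theorem 2 drops the requirement that every window contracts, and contains (1) as a special case. Some pathwise information is necessary, since we also show that $\tau^2$ cannot be improved in terms of the expected errors $L_t$ alone. In the second term of (1), the argument of [4] replaces $\tau$ by $\sqrt\tau$. For discretization bases, we further replace $d/\sigma_{\min}$ by $\log(1/\sigma_{\min})$.

The proof charges the model error to the decrease of relative entropy. This idea is due to Legoll and Lelièvre [13], who use it for coarse-grained diffusions under a conditional logarithmic Sobolev inequality; see [14] for continuous-time chains. As in their work, we use a Markov process that reproduces the one-time marginals [15]. Entropy contraction for approximate filters appears in [16], where it comes from mixing of the hidden chain. We show that filter stability supplies the required inequality over one window. We pass from windows to single steps by a doubling argument, in the spirit of repeated squaring [17].

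### A. Partially Observed Markov Decision Processes

Let $\mathbb X,\mathbb Y,\mathbb U$ be standard Borel spaces of states, observations and actions. Given the past, $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$ and $Y_t\sim O(\cdot|X_t)$. The information $I_t$ consists of the observations up to time $t$ and the actions up to time $t-1$. An admissible policy draws $U_t$ from a distribution that depends only on $I_t$. The cost $c(x,u)$ is measurable and bounded, and $\beta\in(0,1)$.

We write $\mathrm{sp}(f)=\sup f-\inf f$ and $\|p-q\|=\sup_B|p(B)-q(B)|$, so that $|pf-qf|\le\mathrm{sp}(f)\|p-q\|$. Relative entropy is denoted by $\mathrm{KL}$. We use its chain rule, the data processing inequality, Pinsker's inequality $\|p-q\|\le\sqrt{\mathrm{KL}(p\|q)/2}$, and the following result.

**Proposition 1** ([18])**.** *Let $F$ be a Markov kernel with $\|F(x,\cdot)-F(x',\cdot)\|\le\delta$ for all $x,x'$. Then, for all probability measures $p,q$,*

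$$
\|pF-qF\|\le\delta\|p-q\|,\qquad \mathrm{KL}(pF\|qF)\le\delta\,\mathrm{KL}(p\|q).
$$

## II. Approximation Using Finite-Memory Variables

Fix $N\ge1$ and let $H_t=(Y_{[t-N,t]},U_{[t-N,t-1]})\in\mathbb H$. Under a finite-memory policy $\gamma(du|h)$, the pair $W_t=(H_t,X_t)$ is a Markov chain. We denote its kernel by $P$.

**Assumption 1.** $P$ has an invariant probability measure $\pi$.

We also write $\pi$ for the marginal on $\mathbb H$, and $\pi_x$ for the marginal on $\mathbb X$. We work with two processes.

- The *stationary process* is indexed by $\mathbb Z$, uses $\gamma$ at all times, and has $W_t\sim\pi$.
- The *evaluated process* starts from an arbitrary prior $X_{-N}\sim\mu$. It uses an arbitrary admissible policy $\hat\gamma$ at times $-N,\dots,-1$, and $\gamma$ afterwards.

Unless stated otherwise, $E$ refers to the evaluated process. As in [1], we put $z_0=(\mu,H_0)$ and aim to approximate

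$$
J_\beta(z_0,\gamma)=E\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\,\Big|\,H_0\Big].
$$

Let $D$ be the relative entropy of the law of $H_0$ in the evaluated process with respect to its law in the stationary process. Let $D^+\ge D$ be the same quantity for $(H_0,X_{[-N,0]})$. For example, if $\mathbb U$ is finite and $\gamma(u|h)\ge g>0$, then for every $\hat\gamma$,

$$
D\le D^+\le\mathrm{KL}(\mu\|\pi_x)+N\log(1/g). \tag{2}
$$

This follows from the chain rule: the two processes share $\mathcal T$ and $O$, and each action contributes at most $\log(1/g)$.

### A. Filter stability

Let $F_h(x,\cdot)$ be the output of the Bayes filter started from the point mass at $x$ and run along the window $h$. Let $\mathcal G_t$ be generated by $I_t$ and $(X_s)_{s\le t-N}$. The filter recursion does not depend on the policy. Hence, in both processes and for $t\ge0$,

$$
\Pr(X_t\in\cdot\mid\mathcal G_t)=F_{H_t}(X_{t-N},\cdot)\quad\text{a.s.} \tag{3}
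$$

We fix any kernel $F$ satisfying (3). Its values on impossible pairs $(x,h)$ may be chosen freely. Define

$$
\delta(h)=\sup_{x,x'}\|F_h(x,\cdot)-F_h(x',\cdot)\|,\qquad\delta_N=\sup_h\delta(h).
$$

Up to a constant factor, $\delta_N$ is the pathwise filter stability term of [8], [10].

*Remark 1.* A small $\delta_N$ is compatible with arbitrarily slow mixing. Let $X_t=(S_t,Z_t)$, where $Z_t$ is a hidden finite chain with transition probabilities in $[a,b]$, $a>0$. Let $S_t$ be observed, with $S_{t+1}$ drawn from any kernel given $(S_t,Z_{t+1},U_t)$. A controlled queue with hidden demand is an example. Conditionally on a window, $Z$ is an inhomogeneous chain, and the rows of each of its kernels share mass at least $a/b$. Hence $\delta_N\le(1-a/b)^N$, whatever the dynamics of $S$.

### B. The approximate model

Let $\pi^-(\cdot|h)$ be the stationary conditional law of $X_{t-N}$ given $H_t=h$. By (3), the stationary conditional law of $X_t$ is

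$$
\pi(\cdot|h)=\pi^-(\cdot|h)F_h .
$$

Let $R$ be the kernel on $\mathbb H\times\mathbb X$ that keeps $h$ and redraws $x$ from $\pi(\cdot|h)$. Then $R^2=R$ and $\pi R=\pi$. The approximate model applies $R$ at every time step.

Put $\bar c(h,x)=\int c(x,u)\gamma(du|h)$. For functions $f$ of $h$, define

$$
Qf=RPf,\qquad T^\gamma f=R\bar c+\beta Qf .
$$

Thus $Q$ is a Markov kernel on $\mathbb H$ that preserves $\pi$. The fixed point of $T^\gamma$ is

$$
J^N=\sum_{t\ge0}\beta^tR(PR)^t\bar c. \tag{4}
$$

*Remark 2.* This is the stationary regime model of [2]. In [1], $\pi(\cdot|h)$ is identified with the Bayes update of $\pi_x$ along $h$. The two agree when $\gamma$ depends only on the current observation, but they can differ otherwise. For instance, if $N=1$ and $U_t=Y_{t-1}$, the window reveals $Y_{t-2}$, which the Bayes update ignores. The TD limit is determined by $\pi(\cdot|h)$, so we use this law throughout and read (1) accordingly.

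## III. Policy Evaluation

Let $\Phi=(\phi^1,\dots,\phi^d)^\top$ be basis functions on $\mathbb H$.

**Assumption 2.** We have $\|\phi^i\|_\infty\le1$, and the smallest eigenvalue $\sigma_{\min}$ of $\int\Phi\Phi^\top d\pi$ is positive. For some $\hat\theta$ and $\lambda$, we have $\|J^N-\hat\theta^\top\Phi\|_\infty\le\lambda$.

The algorithm is

$$
\theta_{t+1}=\theta_t+\alpha_t\Phi(H_t)\big[c(X_t,U_t)+\beta\theta_t^\top\Phi(H_{t+1})-\theta_t^\top\Phi(H_t)\big].
$$

Let $\Pi$ be the orthogonal projection in $L_2(\pi)$ onto the span of the basis. Since $Q$ preserves $\pi$, the map $\Pi T^\gamma$ is a $\beta$-contraction. We denote its fixed point by $\theta^{*\top}\Phi$.

If the chain is exponentially ergodic and the learning rates are nonincreasing with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $\theta_t\to\theta^*$ almost surely [1, Theorem 1], [2, Theorem 1]. Our bounds concern $\theta^*$ and use only the invariance of $\pi$.

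### A. Dissipation of relative entropy

For a law $\rho$ on $\mathbb H\times\mathbb X$ and a Borel set $G\subset\mathbb H$, write $\mathsf D(\rho)=\mathrm{KL}(\rho\|\pi)$ and

$$
\mathsf K_G(\rho)=\int_G\mathrm{KL}\big(\rho(\cdot|h)\,\|\,\pi(\cdot|h)\big)\rho(dh),\qquad
\mathsf B_G(\rho)=\int_{G^c}\|\rho(\cdot|h)-\pi(\cdot|h)\|\,\rho(dh).
$$

Let $\mathsf K=\mathsf K_{\mathbb H}$. The chain rule gives $\mathsf D(\rho)=\mathsf D(\rho R)+\mathsf K(\rho)$. Neither $P$ nor $R$ increases $\mathsf D$, because both preserve $\pi$.

The first lemma bounds the error in the conditional law of the hidden state by a small multiple of the entropy lost across the window.

**Lemma 1.** *Let $(X^-,H,X)$ be random variables such that $X$ has conditional law $F_H(X^-,\cdot)$ given $(X^-,H)$. Let $\rho$ be the law of $(H,X)$. Let $a<\infty$ be the relative entropy of the law of $(X^-,H)$ with respect to the stationary law of $(X_{-N},H_0)$. If $\delta(h)\le\delta<1$ on $G$, then*

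$$
\mathsf K_G(\rho)\le\frac{\delta}{1-\delta}\big(a-\mathsf D(\rho)\big). \tag{5}
$$

*If $G=\mathbb H$, then also*

$$
\|\rho-\rho R\|\le\delta\min\Big\{1,\sqrt{\big(a-\mathsf D(\rho R)\big)/2}\Big\}. \tag{6}
$$

*Proof.* Let $\rho^-(\cdot|h)$ be the conditional law of $X^-$, so that $\rho(\cdot|h)=\rho^-(\cdot|h)F_h$. Put

$$
k^-(h)=\mathrm{KL}\big(\rho^-(\cdot|h)\|\pi^-(\cdot|h)\big),\qquad k(h)=\mathrm{KL}\big(\rho(\cdot|h)\|\pi(\cdot|h)\big).
$$

By the chain rule,

$$
a=\mathsf D(\rho R)+\int k^-d\rho,\qquad \mathsf D(\rho)=\mathsf D(\rho R)+\int k\,d\rho .
$$

Data processing gives $k\le k^-$. On $G$, Proposition 1 gives $k\le\delta k^-$, that is, $(1-\delta)k\le\delta(k^--k)$. Integrating proves (5).

If $G=\mathbb H$, Proposition 1 and Pinsker's inequality give

$$
\|\rho(\cdot|h)-\pi(\cdot|h)\|\le\delta\min\big\{1,\sqrt{k^-(h)/2}\big\}.
$$

Integrating and using Jensen's inequality proves (6). ∎

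The second lemma bounds the effect of inserting $R$ into a Markov evolution. All the terms in the bound are evaluated along the unperturbed evolution.

**Lemma 2.** *Let $M_0,\dots,M_{n-1}$ be Markov kernels on $\mathbb H\times\mathbb X$, let $\rho_0$ be any law, and put $\rho_{i+1}=\rho_iM_i$. For every Borel set $G$,*

$$
\big\|\rho_n-\rho_0RM_0RM_1\cdots M_{n-1}R\big\|\le\sum_{i=0}^n\mathsf B_G(\rho_i)+\Big(\frac12\sum_{i=0}^n\mathsf K_G(\rho_i)\Big)^{1/2}.
$$

*Proof.* Let $R_i$ keep $h$ and redraw $x$ from $\rho_i(\cdot|h)$, so that $\rho_iR_i=\rho_i$. Let $\mathbf A$ be the path law of the chain that starts from $\rho_0$ and applies $R_0,M_0,R_1,\dots,M_{n-1},R_n$. Its law just before and just after $R_i$ is $\rho_i$. Let $\mathbf B$ be the path law with every $R_i$ replaced by $R$. We must compare the final marginals of $\mathbf A$ and $\mathbf B$.

Modify both chains as follows. If $h\notin G$ at the $i$th redraw, use the subprobability measure $\rho_i(\cdot|h)\wedge\pi(\cdot|h)$, and send the remaining mass to an absorbing cemetery state. Call the resulting laws $\mathbf A'$ and $\mathbf B'$. On paths that avoid the cemetery, $\mathbf A'\le\mathbf A$ and $\mathbf B'\le\mathbf B$.

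In particular, the surviving part of $\mathbf A'$ just before the $i$th redraw is dominated by $\rho_i$. Hence $\mathbf A'$ reaches the cemetery with probability at most $b:=\sum_i\mathsf B_G(\rho_i)$. The kernels of $\mathbf A'$ and $\mathbf B'$ differ only at redraws with $h\in G$. The chain rule therefore gives

$$
\mathrm{KL}(\mathbf A'\|\mathbf B')\le\kappa:=\sum_i\mathsf K_G(\rho_i).
$$

For the event $C$ that the final state lies in a given Borel subset of $\mathbb H\times\mathbb X$, we obtain

$$
\mathbf A(C)\le\mathbf A'(C)+b\le\mathbf B'(C)+\sqrt{\kappa/2}+b\le\mathbf B(C)+\sqrt{\kappa/2}+b .
$$

Taking the supremum over such events completes the proof. ∎

### B. Comparison of the true and approximate dynamics

Put $\ell_N=1+\lceil\log_2N\rceil$.

**Proposition 2.** *Let $\delta_N\le\delta<1$, and let $\nu=\nu R$ with $\mathsf D(\nu)<\infty$. For every $t\ge0$,*

$$
\|\nu P^t-\nu(PR)^t\|\le\min\Bigg\{\delta t,\ \ \delta\sqrt{\frac{t\,\mathsf D(\nu)}2},\ \ \ell_N\sqrt{\frac{\delta\,\mathsf D(\nu)}{2(1-\delta)}}\Bigg\}.
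$$

*Proof.* We first identify two cases in which Lemma 1 applies. Let $\eta$ be a law with $\mathsf D(\eta)<\infty$, let $m\ge1$, and suppose that

$$
\eta=\eta R\qquad\text{or}\qquad m\ge N. \tag{7}
$$

Reweight the stationary process by the density $(d\eta/d\pi)(W_0)$, so that $W_m$ has law $\eta P^m$. In the first case of (7), this density is a function of $H_0$. In the second case, $W_0$ is $\mathcal G_m$-measurable. So the density is $\mathcal G_m$-measurable in both cases, and (3) remains true at time $m$.

Lemma 1 therefore applies to $(X_{m-N},H_m,X_m)$, with $a\le\mathsf D(\eta)$ by data processing. Under (7), we obtain

$$
\mathsf K(\eta P^m)\le\frac\delta{1-\delta}\big(\mathsf D(\eta)-\mathsf D(\eta P^m)\big), \tag{8}
$$

$$
\|\eta P^m-\eta P^mR\|\le\delta\min\Big\{1,\sqrt{\big(\mathsf D(\eta)-\mathsf D(\eta P^mR)\big)/2}\Big\}. \tag{9}
$$

*The first two bounds.* Let $\nu_s=\nu(PR)^s$, so that $\nu_s=\nu_sR$. We have

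$$
\nu P^t-\nu_t=\sum_{s=1}^t(\nu_{s-1}P-\nu_s)P^{t-s}.
$$

By (9) with $m=1$, the $s$th term has norm at most

$$
\delta\min\Big\{1,\sqrt{(\mathsf D(\nu_{s-1})-\mathsf D(\nu_s))/2}\Big\}.
$$

The entropy differences sum to at most $\mathsf D(\nu)$. Summing over $s$ gives the first bound, and the Cauchy–Schwarz inequality gives the second.

*The third bound.* Let $\varepsilon=\sqrt{\delta\mathsf D(\nu)/(2(1-\delta))}$. For $t=im+j$ with $0\le j<m$, define

$$
\nu_t^{(m)}=\nu(P^mR)^iP^j .
$$

This is the law at time $t$ when the hidden state is redrawn once every $m$ steps. We claim that for all $t$,

$$
\|\nu P^t-\nu^{(m)}_t\|\le\varepsilon\quad\text{if }m\ge N, \tag{10}
$$

$$
\|\nu_t^{(2m)}-\nu_t^{(m)}\|\le\varepsilon\quad\text{if }m\ge1. \tag{11}
$$

It suffices to consider multiples of $m$, because between these times both laws evolve by $P$.

For (10), take $M_i=P^m$ and $\rho_i=\nu P^{im}$. Then $\mathsf K(\rho_0)=0$. Since $m\ge N$, (8) applies at every step and telescopes to

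$$
\sum_i\mathsf K(\rho_i)\le\frac{\delta}{1-\delta}\mathsf D(\nu). \tag{12}
$$

Lemma 2 with $G=\mathbb H$ now gives (10).

For (11), take $M_i=P^m$ for even $i$ and $M_i=P^mR$ for odd $i$. Then $\rho_i=\nu^{(2m)}_{im}$. For even $i$, we have $\rho_i=\rho_iR$, so $\mathsf K(\rho_i)=0$. For odd $i$, the first case of (7) holds for $\eta=\rho_{i-1}$, and so

$$
\mathsf K(\rho_i)\le\frac\delta{1-\delta}\big(\mathsf D(\rho_{i-1})-\mathsf D(\rho_i)\big).
$$

The sequence $\mathsf D(\rho_i)$ is nonincreasing, so (12) holds again. Since $R^2=R$, the comparison law in Lemma 2 is $\nu(P^mR)^n=\nu^{(m)}_{nm}$. This proves (11).

Finally, let $r=\lceil\log_2N\rceil$. Apply (10) with $m=2^r$, and (11) with $m=2^j$ for $0\le j<r$. The triangle inequality gives $\|\nu P^t-\nu_t^{(1)}\|\le\ell_N\varepsilon$. ∎

### C. Projection errors

Part (a) below is the Pythagorean argument of [4], combined with the norm comparison in [1]. Part (b) uses entropy dissipation again.

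**Proposition 3.** *Let Assumptions 1 and 2 hold, and put $\Lambda=\|J^N-\theta^{*\top}\Phi\|_\infty$.*

*(a) For every basis,*

$$
\Lambda\le\lambda\Big(1+\sqrt{\frac{d}{(1-\beta^2)\sigma_{\min}}}\Big).
$$

*(b) If the basis functions are the indicators of a partition $A_1,\dots,A_d$ of $\mathbb H$, then*

$$
\Lambda\le\lambda\Big(2+\sqrt{\frac{2\log(1/\sigma_{\min})}{1-\beta^2}}\Big).
$$

*Proof.* Let $e=J^N-\hat\theta^\top\Phi$ and $v=(\theta^*-\hat\theta)^\top\Phi$, so that $\Lambda=\|v-e\|_\infty$. The two fixed point equations give

$$
v-\Pi e=\beta\Pi Q(v-e). \tag{13}
$$

(a) By (13) and orthogonality,

$$
\|v-\Pi e\|_2^2\le\beta^2\big(\|v-\Pi e\|_2^2+\|e-\Pi e\|_2^2\big).
$$

Hence, by Cauchy–Schwarz,

$$
\|v\|_2\le\|\Pi e\|_2+\frac{\beta}{\sqrt{1-\beta^2}}\|e-\Pi e\|_2\le\frac{\|e\|_2}{\sqrt{1-\beta^2}}\le\frac{\lambda}{\sqrt{1-\beta^2}} .
$$

The claim follows from $\|v\|_\infty\le\sqrt d\,|\theta^*-\hat\theta|\le\sqrt{d/\sigma_{\min}}\,\|v\|_2$.

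(b) Here $\sigma_{\min}=\min_i\pi(A_i)$, and $\Pi$ is the Markov kernel that redraws $h$ from $\pi$ within its cell. Iterating (13) gives

$$
v-\Pi e=\sum_{t\ge1}\beta^t(\Pi Q)^t(\Pi e-e).
$$

Fix $h\in A_i$. Put $\omega_0=\pi(\cdot|A_i)$, $\omega_t=\omega_{t-1}Q\Pi$ and $d_t=\mathrm{KL}(\omega_t\|\pi)$. The chain rule and data processing give

$$
\mathrm{KL}(\omega_{t-1}Q\|\omega_t)=\mathrm{KL}(\omega_{t-1}Q\|\pi)-d_t\le d_{t-1}-d_t .
$$

The $t$th term of the series at $h$ is $\beta^t(\omega_t-\omega_{t-1}Q)e$. By Pinsker's inequality and Cauchy–Schwarz,

$$
|v(h)-\Pi e(h)|\le\lambda\sum_{t\ge1}\beta^t\sqrt{2(d_{t-1}-d_t)}\le\lambda\sqrt{\frac{2d_0}{1-\beta^2}} .
$$

It remains to note that $d_0\le\log(1/\sigma_{\min})$ and $\|\Pi e-e\|_\infty\le2\lambda$. ∎

### D. Error bounds for the learned value

Recall that $\tau=(1-\beta)^{-1}$. Define the concave nondecreasing function

$$
\mathcal E(x)=\min\Bigg\{\beta\tau\delta,\ \ \delta\sqrt{\frac{\tau x}{2}},\ \ \ell_N\sqrt{\frac{\delta x}{2(1-\delta)}}\Bigg\}.
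$$

We can now prove our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta_N\le\delta<1$. For every prior $\mu$ and policy $\hat\gamma$ with $D<\infty$,*

$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\le\frac{\mathrm{sp}(c)}{1-\beta}\big(\delta+\mathcal E(D+\log2)\big)+\Lambda,
$$

*where $\Lambda$ is bounded in Proposition 3. In particular, the left side is at most*

$$
\frac{\mathrm{sp}(c)}{1-\beta}\Bigg(\delta+\ell_N\sqrt{\frac{\delta(D+\log2)}{2(1-\delta)}}\Bigg)+\lambda\Bigg(1+\sqrt{\frac d{(1-\beta^2)\sigma_{\min}}}\Bigg).
$$

*Moreover, at every window $h$ that has positive probability in both processes,*

$$
\big|J_\beta((\mu,h),\gamma)-\theta^{*\top}\Phi(h)\big|\le\frac{\mathrm{sp}(c)}{1-\beta}\Big(\delta+\mathcal E\Big(\log\frac1{\pi(h)}\Big)\Big)+\Lambda .
$$

*Proof.* Let $V=\sum_t\beta^tP^t\bar c$. Then $\mathrm{sp}(V)\le\tau\,\mathrm{sp}(c)$ and $J_\beta(z_0,\gamma)=E[V(W_0)|H_0]$. By (3), both $\Pr(X_0\in\cdot|H_0)$ and $\pi(\cdot|H_0)$ are mixtures of the measures $F_{H_0}(x,\cdot)$. They are therefore within distance $\delta$, and

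$$
|J_\beta(z_0,\gamma)-RV(H_0)|\le\delta\tau\,\mathrm{sp}(c). \tag{14}
$$

Put $f=RV-J^N$, which is a function of $h$. For $\nu=\nu R$, (4) gives

$$
\nu f=\sum_{t\ge0}\beta^t\big(\nu P^t-\nu(PR)^t\big)\bar c .
$$

The probability weights $(1-\beta)\beta^t$ have mean $\beta\tau$. Proposition 2 and Jensen's inequality thus yield

$$
|\nu f|\le\tau\,\mathrm{sp}(c)\,\mathcal E(\mathsf D(\nu)). \tag{15}
$$

For the pointwise claim, take $\nu$ concentrated on the window $h$, so that $\mathsf D(\nu)=\log(1/\pi(h))$, and add (14) and $\Lambda$.

For the expected error, let $\nu(dh,dx)=\Pr(H_0\in dh)\,\pi(dx|h)$, so that $\mathsf D(\nu)=D$. Write $\nu=p_+\nu_++p_-\nu_-$ by conditioning on $\{f\ge0\}$ and $\{f<0\}$, omitting a part of zero mass. Then $\nu_\pm=\nu_\pm R$, and

$$
\sum_\pm p_\pm\mathsf D(\nu_\pm)=D+\sum_\pm p_\pm\log\frac1{p_\pm}\le D+\log2. \tag{16}
$$

By (15) and concavity,

$$
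E|f(H_0)|=\sum_\pm p_\pm|\nu_\pm f|\le\tau\,\mathrm{sp}(c)\,\mathcal E(D+\log2).
$$

Adding (14) and $\Lambda$ completes the proof. ∎

*Remark 3.* Suppose that $\delta_N\le q^N$ with $q<1$, and that (2) holds with $\mathrm{KL}(\mu\|\pi_x)\le D_1$. For $\epsilon\in(0,1)$, the memory term is then at most $\epsilon\,\mathrm{sp}(c)/(1-\beta)$ as soon as $N\ge C\log((2+D_1)/\epsilon)$, where $C$ depends only on $q$ and $g$. This one window length serves every discount factor. The length needed to get the same accuracy from (1) with $L_t\le q^N$ tends to infinity as $\beta\to1$.

We next allow windows on which the filter does not contract. For a Borel set $G\subset\mathbb H$, define the expected filter error outside $G$ by

$$
L_t(G)=E\Big[\big\|\Pr(X_t\in\cdot|I_t)-\pi(\cdot|H_t)\big\|\,\mathbf 1_{\{H_t\notin G\}}\Big].
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $D^+<\infty$, and let $G$ be any Borel set on which $\delta(h)\le\delta<1$. Then*

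$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\le\frac{\mathrm{sp}(c)}{1-\beta}\Bigg(\sum_{t\ge0}\beta^tL_t(G)+\sqrt{\frac{N\delta(D^++\log2)}{2(1-\delta)}}\Bigg)+\Lambda .
$$

*For $G=\emptyset$, the bound holds without the square root and without the condition $D^+<\infty$.*

The total variation norm in (1) is $2\|\cdot\|$, and $\mathrm{sp}(c)\le2\|c\|_\infty$. So $G=\emptyset$ recovers (1), with a smaller second term. For other sets $G$, only the filter errors outside $G$ accumulate over the horizon.

*Proof.* Condition the evaluated process on one of the two events $\{J_\beta(z_0,\gamma)\ge J^N(H_0)\}$ and $\{J_\beta(z_0,\gamma)<J^N(H_0)\}$. These events are determined by $H_0$, so (3) still holds for $t\ge0$.

In the conditioned process, let $\rho_t=\rho_0P^t$ be the law of $W_t$. Let $\Delta$ and $a_t$ be the relative entropies of $(H_0,X_{[-N,0]})$ and $(X_{t-N},H_t)$ with respect to their stationary laws. After time $0$, the conditioned and stationary processes have the same dynamics. Data processing therefore gives

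$$
a_t\le\Delta,\qquad a_{t+N}\le\mathsf D(\rho_t)\qquad(t\ge0).
$$

By (5),

$$
\sum_{t\ge0}\mathsf K_G(\rho_t)\le\frac\delta{1-\delta}\sum_{t\ge0}(a_t-a_{t+N})\le\frac{N\delta\Delta}{1-\delta}.
$$

For $G=\emptyset$ the left side is zero, and this step is not needed. Lemma 2 with $M_i=P$ gives

$$
\|\rho_t-\rho_0R(PR)^t\|\le\sum_{s\le t}\mathsf B_G(\rho_s)+\sqrt{\frac{N\delta\Delta}{2(1-\delta)}} .
$$

Multiply by $\mathrm{sp}(c)\beta^t$ and sum over $t$. The difference $J_\beta(z_0,\gamma)-J^N(H_0)$ has constant sign on the conditioning event. By (4), its conditional mean absolute value is at most

$$
\tau\,\mathrm{sp}(c)\Bigg(\sum_{s\ge0}\beta^s\mathsf B_G(\rho_s)+\sqrt{\frac{N\delta\Delta}{2(1-\delta)}}\Bigg).
$$

We now average over the two events. They are $I_s$-measurable, so $\rho_s(\cdot|H_s)$ is a conditional average of the filter $\Pr(X_s\in\cdot|I_s)$. By convexity, the average of $\mathsf B_G(\rho_s)$ is at most $L_s(G)$. As in (16), the average of $\Delta$ is at most $D^++\log2$. Applying Jensen's inequality and adding $\Lambda$ completes the proof. ∎

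## IV. Lower Bounds

We now show that each regime of Theorem 1 occurs, and that expected filter stability alone cannot give such a result. The examples are finite POMDPs with one action and $\|c\|_\infty=1$, and their chains $W_t$ are exponentially ergodic. The basis consists of the indicators of the possible windows, so that $\theta^{*\top}\Phi=J^N$ on those windows.

### A. An urn model

Assume $\tau\ge2N$. Fix $\delta\in(0,1]$ and an integer $n\ge1$ with $n+N\le\tau$. The process runs in independent episodes. Each episode uses independent fair signs $\xi_1,\dots,\xi_n$ and independent Bernoulli$(\delta)$ variables $B_1,\dots,B_n$. Put $\zeta_i=B_i\xi_i$, and set $\xi_i=\zeta_i=0$ for $i\notin\{1,\dots,n\}$.

An episode passes through the stages $k=0,\dots,n+N+1$. Let

$$
s_k=\sum_{i>k}\xi_i,\qquad r_k=\sum_{i<k-N}\zeta_i .
$$

At stage $k$, the observation and the state are

$$
y=(k,s_k,r_k),\qquad x=(y,\ \xi_k,\dots,\xi_{k-N+1},\ \zeta_{k-N}).
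$$

In the first and last stages, the state stays unchanged with probability $\beta$ at each step. Every other stage lasts one step. After the last stage, a new episode begins. The cost is $\mathrm{sign}(r_k)$ in the last stage, with $\mathrm{sign}(0)=0$, and it is zero in the other stages.

Given the past, $\xi_{k+1}$ is a uniform draw from an urn of $n-k$ signs with sum $s_k$. Hence the state is a Markov chain. It is finite, irreducible and aperiodic on its reachable states.

*Filter stability.* A window ending in stage $k$ reveals $\xi_k,\dots,\xi_{k-N+1}$ through the differences of $s$. The only unknown coordinate of $x$ is $\zeta_{k-N}$, which vanishes unless $N<k\le n+N$. In that range, $B_{k-N}$ is independent of the window and of the state at its start. So all the measures $F_h(x,\cdot)$ can be taken to give mass at least $1-\delta$ to one common point. Thus $\delta_N\le\delta$.

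*The learned value.* For $N<k\le n+N$, the window depends only on $\xi_i$ with $i>k-N$ and on $\zeta_i$ with $i<k-N$. Under $\pi(\cdot|h)$, the variable $\zeta_{k-N}$ therefore equals $+1$ and $-1$ with probability $\delta/2$ each. In the approximate model, $(k,r)$ is then a Markov chain that is symmetric under $r\mapsto-r$. The cost is odd in $r$, so

$$
J^N(h)=0\quad\text{whenever the last observation in }h\text{ has }r=0. \tag{17}
$$

*The true value.* Fix $\vartheta\in(0,1]$. Let $\mu$ start the process in stage $0$, with $s_0$ distributed as a sum of $n$ independent signs of mean $\vartheta$. The signs drawn in the first episode are then independent with mean $\vartheta$.

Stage $0$ has stationary probability $\tau/(2\tau+n+N)\ge1/3$. A sign of mean $\vartheta$ has relative entropy at most $\vartheta^2$ with respect to a fair sign. Hence

$$
D^+=\mathrm{KL}(\mu\|\pi_x)\le\log3+n\vartheta^2. \tag{18}
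$$

Let $S\ge1$ be the time spent in stage $0$ of the first episode, so that $E\beta^S=\beta/(1+\beta)$. The process starts at time $-N$, so the last stage begins at time $S+n$. Its expected discounted length, measured from its start, is $1/(1-\beta^2)$. Later episodes have zero expected cost by symmetry. With $\chi=E\,\mathrm{sign}(\zeta_1+\dots+\zeta_n)$ for the first episode, we get

$$
E\,J_\beta(z_0,\gamma)=\frac{\beta^{n+1}}{(1+\beta)^2}\,\tau\chi .
$$

Here $\chi\ge0$, and $\beta^{n+1}\ge(1-1/\tau)^\tau\ge1/4$ because $\tau\ge2$. At time $0$ the stage is at most $N$, so (17) applies to $H_0$. Therefore

$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\ge\frac{\tau\chi}{16}. \tag{19}
$$

**Lemma 3.** $\chi\ge\frac1{64}\min\{1,\ \vartheta n\delta,\ \vartheta\sqrt{n\delta}\}$.

*Proof.* Let $g_m(\vartheta)$ be the expected sign of a sum of $m$ independent signs of mean $\vartheta$. It is nondecreasing, and $g_m(0)=0$. For $m=2l+1$ and $\vartheta\le m^{-1/2}$,

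$$
g_m'(\vartheta)=m\binom{2l}{l}4^{-l}(1-\vartheta^2)^l\ge\sqrt{m/2}\,(1-l\vartheta^2)\ge\sqrt{m/8}.
$$

For even $m\ge2$, we have $g_m=g_{m-1}$. Indeed, dropping the last sign changes the result only in a tie, and given a tie that sign is fair. Hence

$$
g_m(\vartheta)\ge\tfrac14\min\{1,\vartheta\sqrt m\}\qquad(m\ge1).
$$

Now $\chi=E\,g_M(\vartheta)$, where $M=\sum_iB_i$. Since $EM^2\le n\delta+(n\delta)^2$, the Paley–Zygmund inequality gives

$$
\Pr(M>n\delta/2)\ge\tfrac18\min\{1,n\delta\}.
$$

On this event, $M\ge\max\{1,n\delta/2\}$. If $n\delta\le1$, we obtain $\chi\ge\vartheta n\delta/32$. Otherwise, we obtain $\chi\ge\frac1{32}\min\{1,\vartheta\sqrt{n\delta/2}\}$. ∎

### B. Sharpness of the error bounds

**Theorem 3.** *Let $N\ge1$ and $\tau\ge2N$.*

*(a) For every $\delta\in(0,1]$ and $D_0\ge3$, there is an example as above with $\delta_N\le\delta$ and $D\le D^+\le D_0$ such that*

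$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\ge2^{-12}\,\tau\min\Big\{1,\ \delta\tau,\ \delta\sqrt{\tau D_0},\ \sqrt{\delta D_0}\Big\}.
$$

*(b) For every $\epsilon\in(0,1-\beta]$, there is an example with $D^+\le3$ and $L_t(\emptyset)\le\epsilon$ for all $t$ such that*

$$
E\big|J_\beta(z_0,\gamma)-\theta^{*\top}\Phi(H_0)\big|\ge\frac{\epsilon}{16(1-\beta)^2}.
$$

*Proof.* (a) Take $n=\lfloor\tau/2\rfloor\ge\tau/4$ and $\vartheta=\min\{1,\sqrt{D_0/(2n)}\}$. By (18), $D^+\le\log3+D_0/2\le D_0$.

If $\vartheta=1$, the minimum in Lemma 3 equals $\min\{1,n\delta\}$, which is at least $\frac14\min\{1,\delta\tau\}$. Otherwise,

$$
\vartheta n\delta\ge\delta\sqrt{\tau D_0/8},\qquad\vartheta\sqrt{n\delta}=\sqrt{\delta D_0/2}.
$$

In both cases, the claim follows from Lemma 3 and (19).

(b) Take $n=1$, $\vartheta=1$ and $\delta=\epsilon\tau$. Then $\chi=\delta$, so (18) and (19) give the bounds on $D^+$ and on the error.

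The window determines the state except at stage $N+1$, where the filter error is at most $\delta$. To be in that stage at time $t$, the process must enter stage $1$ exactly at time $t-N$. This has probability at most $1-\beta$. Hence $L_t(\emptyset)\le\delta(1-\beta)=\epsilon$. ∎

The memory error is always at most $\tau\,\mathrm{sp}(c)$. Together with this bound, Theorem 1 matches part (a) up to universal constants and the factor $\ell_N$ in the last entry. For each fixed $N$, the dependence on $\beta$, $\delta$ and $D_0$ is therefore exact in the range of Theorem 3. We do not know whether the factor $\ell_N$ is necessary.
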